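# Critical Aggregation Depth and Tight Error Floors in Decentralized Federated Learning under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning (DFL) alternates $E$ local stochastic gradient steps with $J$ gossip steps. Under the Polyak–Łojasiewicz (PL) condition, Yin et al. recently bounded its error floor by a U-shaped function of the depth $J$. This paper determines the worst-case floor itself. We first prove a convergence theorem that needs no bounded-heterogeneity assumption. Under that assumption, its contraction rate improves on theirs by a factor of the condition number $\kappa$. We then prove converses for all sufficiently large $\kappa$ on every walk-regular network, including rings, tori, hypercubes and complete graphs. There is a critical depth, identified up to universal constants. Above it, every term of our floor is attained. Below it, the floor is infinite, even with exact gradients and PL losses that share a minimizer. This gives the tight round complexity of the protocol with a constant stepsize, which grows as $\kappa^{3/2}$ when heterogeneity is unrestricted. Finally, either isolated training or the deepest available aggregation minimizes the worst-case personalized loss up to a constant factor.

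## I. Introduction

Edge devices that serve different tasks can train a shared encoder without a server, by running local gradient steps and then mixing parameters with their neighbors. More mixing averages out gradient noise. It also costs bandwidth and moves each model away from its owner's optimum. Choosing the aggregation depth therefore requires knowing how the long-run error depends on it.

### A. Related Work and Motivations

Yin et al. [1] study this question for multi-task semantic communication. They assume $L$-smooth, $\mu$-PL local and global losses and uniformly bounded gradient heterogeneity. Let $\kappa=L/\mu$, and let $\rho$ be the mixing rate. For stepsizes $\eta\le(1-\rho^{2J})/(4\kappa LE)$, their Theorem 1 asserts contraction at rate $O((1-\rho^{2J})/\kappa^2)$ toward the floor

$$C_{\rm base}+\frac{C_\Gamma}{1-\rho^{2J}}+\alpha C_\Omega(1-\rho^{2J})\Omega_*^2,\tag{1}$$

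where $\Omega_*^2$ is the dispersion of the local optima. They interpret the last term as over-consensus bias (OCB) and choose $J$ by minimizing (1).

Sharper upper bounds exist in neighboring settings. Koloskova et al. [2] treat local updates with doubly stochastic mixing. Takezawa et al. [3] replace the spectral gap in the noise term by an average over the spectrum, an idea we use. Under the PL condition, Yuan et al. [4] allow stepsizes of order $(1-\rho)/L$ for one local step and bounded heterogeneity, while [5], [6] treat losses with shared minimizers. Huang et al. [7] remove bounded heterogeneity from the analysis of server-based FedAvg through a growth inequality, which we also use.

Converse results are scarcer. Glasgow et al. [8] derive convex lower bounds from a noise-induced drift, a mechanism related to our noise construction. Cha et al. [9] obtain tight dependence on $\kappa$ for permutation-based SGD on PL objectives. Oracle lower bounds under the PL condition appear in [10], [11], but they do not identify the floor of this protocol. We know of no earlier matching bound on its floor or its admissible depths when every local loss must also be PL.

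### B. Contributions and Organization

We analyze the protocol of [1] without adding push-sum [12] or gradient tracking [13]. There are three contributions.

- **A stronger convergence theorem.** Theorem 1 drops bounded heterogeneity, admits larger stepsizes and has linear speedup. For doubly stochastic weights, its floor vanishes as $\eta\to0$, unlike (1). For other column-stochastic weights, it supplies a term missing from (1).
- **Matching converses.** Theorem 2 shows that the depth condition and the floor of Theorem 1 are both tight on every walk-regular network. This is the main new result. It yields the round complexity up to a constant factor.
- **The optimal depth.** Theorem 3 shows that an endpoint is optimal up to a constant factor. Chen et al. [14] study a related statistical alternative between FedAvg and local training. Theorem 4 identifies a shallow regime with an OCB term that does grow with the amount of mixing.

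Sections II and III describe the model and the protocol. Section IV states the results, Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $N,E,J$ | Numbers of clients, local steps and aggregation steps |
| $t,r$ | Local step index and round index |
| $\rho,K,\chi$ | Mixing rate, its prefactor, and weight imbalance |
| $\tau_J,\nu_J$ | Accumulation times of drift and of noise |
| $\Phi_r,P_r$ | Composite error and personalized excess loss |
| $\mathcal F,\mathcal F_P$ | Their worst-case floors |
| $c,C,\asymp$ | Positive universal constants, and equality up to such constants |

## II. System Model

### A. Network Model

There are $N\ge2$ clients and a nonnegative column-stochastic matrix $W$, with $Wv=v$ and $\mathbf 1^\top v=1$. We assume that for some $K\ge1$ and $\rho\in[0,1)$,

$$\|W^j-v\mathbf 1^\top\|_{\rm op}\le K\rho^j\qquad(j\ge0),\tag{2}$$

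where $0^0=1$. The *imbalance* is $\chi=\|Nv-\mathbf 1\|/\sqrt N$. It vanishes exactly when $W$ is doubly stochastic.

The similarity weights of [1] have the form $W_{in}=a_{in}/d_n$, with $a_{in}=a_{ni}$ and $d_n=\sum_i a_{in}$. Conjugation by $\operatorname{diag}(d)^{1/2}$ makes this matrix symmetric. Thus (2) holds with $v\propto d$, $K=\sqrt{d_{\max}/d_{\min}}$, and $\rho$ the subdominant spectral radius.

We call the network **walk-regular** if $W$ is symmetric and positive semidefinite and each power of $W$ has constant diagonal. Examples are exact averaging, and any connected vertex-transitive graph with symmetric invariant weights and self-weight at least $1/2$. In this case the eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0$, and we take $\rho=\lambda_2$, $K=1$ and $\chi=0$.

### B. Personalized and Global Optimization Objectives

Client $i$ has a loss $\mathcal L_i:\mathbb R^M\to\mathbb R$ with minimum $\mathcal L_i^*$ and a chosen minimizer $\theta_i^*$. The global loss $\mathcal L=\frac1N\sum_i\mathcal L_i$ attains its minimum $\mathcal L^*$. Let $H$ be the supremum of $\|\theta\|$ over the minimizers of $\mathcal L$, with $\chi H=0$ when $\chi=0$.

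## III. Decentralized Training

### A. Local Model Training

At step $t$, client $i$ moves from $\theta_{i,t}$ by $-\eta(\nabla\mathcal L_i(\theta_{i,t})+\xi_{i,t})$. Round $r\ge0$ consists of the steps $rE\le t<(r+1)E$. The initial models are deterministic and may differ.

Let $\Theta_t$, $\mathbf G_t$ and $\Xi_t$ hold the models, exact gradients and noises as rows. For such matrices, write $\|X\|_N^2=\|X\|_F^2/N$ and $\|X\|_{\mathbb E}^2=\mathbb E\|X\|_N^2$.

### B. Local Model Aggregation

Each round ends with multiplication by $W^J$, which preserves the mean $\bar\theta_t$. Depth $J=0$ means isolated training, and $J\ge1$ unless stated otherwise. With $k(t,s)=\lfloor t/E\rfloor-\lfloor s/E\rfloor$,

$$\Theta_t=W^{J\lfloor t/E\rfloor}\Theta_0-\eta\sum_{s<t}W^{Jk(t,s)}(\mathbf G_s+\Xi_s).\tag{3}$$

In this sum, $k=0$ occurs at most $E-1$ times and each $k\ge1$ at most $E$ times. Accordingly, put $B_k=W^{Jk}-v\mathbf 1^\top$ and

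$$\tau_J=\frac{E}{1-\rho^J}-1,\qquad \nu_J=\max_i\Big[(E-1)\|B_0e_i\|^2+E\sum_{k\ge1}\|B_ke_i\|^2\Big].$$

Then $\sum_{s<t}\rho^{Jk(t,s)}\le\tau_J$. On a walk-regular network,

$$\nu_J=\frac1N\sum_{n\ge2}\Big(\frac{E}{1-\lambda_n^{2J}}-1\Big),\tag{4}$$

so $\tau_J$ and $\nu_J$ are both nonincreasing in $J$.

## IV. Theoretical Formulation and Convergence Analysis

### A. Composite and Personalized Errors

Let $E_{{\rm cons},t}=\|\Theta_t-\mathbf 1\bar\theta_t^\top\|_N^2$. We track the composite objective of [1], minus $\mathcal L^*$, and the excess loss of the models the clients actually hold:

$$\Phi_r=\mathcal L(\bar\theta_{rE})-\mathcal L^*+\alpha E_{{\rm cons},rE},\qquad P_r=\frac1N\sum_i\big(\mathcal L_i(\theta_{i,rE})-\mathcal L_i^*\big).$$

We fix $\alpha=\kappa L$. A smaller weight only lowers the error, and our lower bounds on floors hold for every positive weight.

### B. Convergence Analysis

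**Definition 1 (Heterogeneity).** With $\bar\theta^*=\frac1N\sum_i\theta_i^*$, set
$$\Gamma(\theta)=\frac1N\sum_i\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L(\theta)\|^2,\qquad \Omega_*^2=\frac1N\sum_i\|\theta_i^*-\bar\theta^*\|^2.$$

**Assumption 1 (Smoothness).** Each $\nabla\mathcal L_i$ is $L$-Lipschitz.

**Assumption 2 (PL condition).** For some $0<\mu\le L$, each $f\in\{\mathcal L,\mathcal L_1,\dots,\mathcal L_N\}$ satisfies $\|\nabla f\|^2\ge2\mu(f-f^*)$.

**Assumption 3 (Noise).** Given the past, the $\xi_{i,t}$ are independent across clients, have mean zero, and have second moments at most $\sigma_i^2$, where $\frac1N\sum_i\sigma_i^2\le\sigma^2$.

**Assumption 4 (Stepsize).** $0<\eta\le1/(LE)$.

**Assumption 5 (Heterogeneity growth).** For some $\widehat\Gamma\ge0$ and $A\in[0,L]$, we have $\Gamma\le\widehat\Gamma+2A(\mathcal L-\mathcal L^*)$ everywhere.

We use two standard facts about an $L$-smooth, $\mu$-PL function. The second is quadratic growth [15].

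$$\|\nabla f\|^2\le2L(f-f^*),\qquad f(\theta)-f^*\ge\tfrac\mu2\operatorname{dist}(\theta,\arg\min f)^2.\tag{5}$$

**Remark 1 (Assumption 5 is no restriction).** The case $A=0$ is the assumption of [1]. The case $A=L$, $\widehat\Gamma=L^2\Omega_*^2$ always holds. Indeed, as in [7, Lemma 1], $\Gamma\le\frac{2L}N\sum_i(\mathcal L_i-\mathcal L_i^*)$. Evaluating $\mathcal L$ at $\bar\theta^*$ gives

$$\mathcal L^*-\frac1N\sum_i\mathcal L_i^*\le\frac L2\Omega_*^2.\tag{6}$$

Write $\lambda=\rho^J$, $p_t^2=\mathbb E[\mathcal L(\bar\theta_t)-\mathcal L^*]$ and $z_t^2=\kappa L\,\mathbb E E_{{\rm cons},t}$. Both lemmas below hold under Assumptions 1–5.

**Lemma 1 (Consensus error).** *If $\kappa\chi\le1/6$, then*
$$z_t\le K\lambda^{\lfloor t/E\rfloor}\Big(z_0+\frac{p_0}4\Big)+\frac{p_t}4+\zeta_1+K\eta L\sum_{s<t}\lambda^{k(t,s)}\Big(z_s+2\sqrt{1+A/\mu}\;p_s\Big),$$
*where $\zeta_1=\sqrt{\kappa L}\,(\eta\sigma\sqrt{\nu_J}+K\eta\tau_J\widehat\Gamma^{1/2}+2K\chi H)$.*

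*Proof.* See Appendix A.

**Lemma 2 (Descent).** *With $\zeta_0^2=\kappa\eta\sigma^2/N$,*
$$p_{t+1}^2\le(1-\eta\mu)p_t^2+\tfrac{\eta\mu}2(z_t^2+\zeta_0^2).$$

*Proof.* See Appendix B.

Define the stability parameter, the noise floor and the total floor by

$$\gamma_J=\eta L\tau_J\sqrt{1+A/\mu},\qquad \mathcal V_J=\frac{\kappa\eta\sigma^2}{N}+\kappa L\eta^2\sigma^2\nu_J,$$
$$\mathcal B_J=\mathcal V_J+K^2\kappa L\big(\eta^2\tau_J^2\widehat\Gamma+\chi^2H^2\big).$$

**Theorem 1 (Linear convergence).** *Under Assumptions 1–5, if $K\gamma_J\le1/24$ and $\kappa\chi\le1/6$, then for every $r$,*
$$\mathbb E\Phi_r\le36K^2e^{-\eta\mu Er/4}\,\Phi_0+256\,\mathcal B_J.$$

*Proof.* See Appendix C.

For symmetric weights and $A=0$, Theorem 1 permits a contraction rate of order $(1-\rho^J)/\kappa$, compared with $(1-\rho^J)/\kappa^2$ in [1]. With no heterogeneity assumption, it permits $(1-\rho^J)/\kappa^{3/2}$, and $\Omega_*^2$ enters the floor multiplied by $\eta^2$.

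Independence across clients is not stated in [1]. Without it, the same proof applies with $1/N$ replaced by $1$ and $\nu_J$ by $K^2\tau_J$.

**Remark 2 (Imbalance cannot be omitted).** Take $\mathcal L_i(\theta)=\frac12(\theta-1)^2$ and exact gradients, so that (1) is zero. If $\Phi_r\to0$, then $\Theta_{rE}\to\mathbf 1$. Continuity gives $W^J\mathbf 1=\mathbf 1$, and hence $\chi=0$. Thus (1) fails as stated whenever $\chi>0$, for example on a three-node path with equal similarities. The Metropolis rule $W_{in}=a_{in}/(2\max\{d_i,d_n\})$ for $i\ne n$, with the remaining mass on the diagonal, uses the same similarities and gives $\chi=0$, $K=1$.

### C. Critical Depth and Matching Lower Bounds

**Definition 2 (Worst-case floor).** Fix $W,E,\eta,L,\mu,\sigma$ subject to Assumption 4. An instance consists of losses, noise and initial models, in any finite dimension, that satisfy Assumptions 1–3. We consider two classes.

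- $\mathcal C(A,\widehat\Gamma)$ also imposes Assumption 5.
- $\mathcal C[\Omega]$ imposes only $\Omega_*\le\Omega$. For this class we set $A=L$ and $\widehat\Gamma=L^2\Omega^2$.

For either class, let $\mathcal E_r(\Delta)$ be the supremum of $\mathbb E\Phi_r$ over instances with $\Phi_0\le\Delta$, and set
$$\mathcal F(J)=\sup_{\Delta>0}\,\limsup_{r\to\infty}\mathcal E_r(\Delta).$$
Define $\mathcal F_P(J)$ in the same way from $\mathbb EP_r$. These are the smallest floors that a dimension-free convergence theorem can have.

**Theorem 2 (Critical depth and tight floor).** *There are universal constants $C_0\ge1$ and $\kappa_0$ such that the following hold for both classes, on every walk-regular network, whenever $\kappa\ge\kappa_0$.*

*(a) If $\gamma_J\le C_0$, then $\mathcal E_r(\Delta)\ge c\min\{\Delta,\mathcal B_J\}$ for all $r$ and $\Delta$. Hence, for $\gamma_J\le1/24$,*
$$\mathcal F(J)\asymp\frac{\kappa\eta\sigma^2}N+\kappa L\eta^2\big(\sigma^2\nu_J+\tau_J^2\widehat\Gamma\big).$$

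*(b) If $\gamma_J\ge C_0$, then $\mathcal F(J)=\mathcal F_P(J)=\infty$. Specifically, some instance with $\sigma=\widehat\Gamma=\Omega_*=0$ has $\Phi_r\ge\Phi_0/2>0$ for all $r$, and $\inf_rP_r>0$.*

*(c) If $\eta\mu\tau_J\le c$, the losses in (b) can be chosen to share a unique minimizer. If also $A\ge C\mu$, all clients can in addition start from the same model.*

*Proof.* See Appendix D.

When $\eta EL\sqrt{1+A/\mu}\le1/48$, the real solutions of $\gamma_J=1/24$ and $\gamma_J=C_0$ have the same order. The critical depth is therefore
$$J_{\rm crit}\asymp\frac{\eta EL\sqrt{1+A/\mu}}{\ln(1/\rho)}.$$

Informally, a disagreement of size $Y$ can bias the mean gradient by $LY$ along a direction of curvature $\mu$. Training then stalls at loss $L^2Y^2/\mu$. If heterogeneity grows with the loss, the stall produces the disagreement that sustains it. The strongly convex bounds of [2], [3] have neither the factor $\kappa$ in the network terms nor the factor $\sqrt{1+A/\mu}$ in the stepsize. Theorem 2 shows that the PL condition requires both.

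**Corollary 1 (Round complexity).** *In the setting of Theorem 2, let $0<\varepsilon\le c\Delta$. The least $r$ for which some $\eta\le1/(LE)$ gives $\mathcal E_r(\Delta)\le\varepsilon$ is of order*
$$\bigg[\kappa+\frac{\kappa\tau_J}E\sqrt{1+\frac A\mu}+\frac{\kappa\sigma^2}{\mu NE\varepsilon}+\frac{\kappa\big(\sigma\sqrt{\nu_J}+\tau_J\widehat\Gamma^{1/2}\big)}{E\sqrt{\mu\varepsilon}}\bigg]\ln\frac\Delta\varepsilon.$$
*For $\mathcal C[0]$, $\sigma=0$ and $E\ge2$, this is $\kappa^{3/2}(1-\rho^J)^{-1}\ln(\Delta/\varepsilon)$.*

*Proof.* See Appendix E.

### D. Optimal Aggregation Depth

We now vary $J$ up to a communication limit $J_{\max}$, with $\eta$ and $E$ fixed.

**Theorem 3 (An endpoint is optimal).** *In the setting of Theorem 2, suppose $\gamma_{J_{\max}}\le1/24$.*

*(a) For $1\le J\le J_{\max}$, we have $\mathcal F(J_{\max})\le C\mathcal F(J)$.*

*(b) For the class $\mathcal C[\Omega]$ and the same depths, $\mathcal F_P(J_{\max})\le C\mathcal F_P(J)$. Moreover,*
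$$\mathcal F_P(0)\asymp\kappa\eta\sigma^2,\qquad \mathcal F_P(J_{\max})\asymp\mathcal V_{J_{\max}}+L\Omega^2.$$

*Proof.* See Appendix F.

Since $\nu_J\le\tau_J$, we have $\mathcal V_{J_{\max}}\le\kappa\eta\sigma^2$. The following rule is therefore optimal up to a constant factor: use $J_{\max}$ if $\Omega^2\le\eta\sigma^2/\mu$, and train in isolation otherwise.

When the local minimizers are unique, very shallow mixing is also stable. Let $\Theta^*$ have rows $\theta_i^*$.

**Theorem 4 (OCB under shallow mixing).** *Suppose Assumptions 1–4 hold and each $\mathcal L_i$ has a unique minimizer. For any $W$ with $\|I-W^J\|_{\rm op}\le\eta E\mu/48$,*
$$\mathbb EP_r\le e^{-\eta\mu Er/16}P_0+10\kappa\eta\sigma^2+\frac{544\,\|(I-W^J)\Theta^*\|_N^2}{\mu\eta^2E^2}.$$

*Proof.* See Appendix G.

## V. Examples

Let $E\ge2$ and $\kappa\ge\kappa_0$.

**Ring.** With self-weight $1/2$ and $J\le N^2$, we have $\tau_J\asymp EN^2/J$, and (4) gives $\nu_J\asymp E(1+N/J)$. The noise term stops improving at depth of order $N$. The heterogeneity term keeps improving until depth of order $N^2$.

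**Complete graph.** Equal similarities between distinct clients give $W=\rho I+(1-\rho)\mathbf 1\mathbf 1^\top/N$. Put $g_J=(1-\rho^J)/(\eta E)$, and restrict $\mathcal C[\Omega]$ to losses with unique minimizers. The instances behind the finite lower bounds have this property, so we obtain three regimes.

| Depth | Condition | Personalized floor |
|---|---|---|
| Shallow | $g_J\le\mu/48$ | $\le C(\kappa\eta\sigma^2+g_J^2\Omega^2/\mu)$ |
| Intermediate | $C\mu\le g_J\le cL\sqrt\kappa$ | $\infty$ |
| Deep | $g_J\ge34L\sqrt\kappa$ | $\asymp\mathcal V_J+L\Omega^2$ |

All three occur when $\eta E$ is small and $\rho$ is close enough to one. The intermediate depths are then the worst choice. This concerns worst-case guarantees, and a particular dataset may still have an interior optimum, as observed in [1].

## VI. Conclusion

On walk-regular networks, we determined the critical depth, error floor and round complexity of DFL under the PL condition, up to universal constants. Above the critical depth, the floor is equivalent to a nonincreasing function of $J$.

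The converses concern constant stepsizes $\eta\le1/(LE)$ and a large, unoptimized $\kappa_0$. The hard instances depend on the protocol parameters, and the dimension of the noise instance grows with the horizon. Tight bounds for irregular networks, for the imbalance term and for varying stepsizes remain open.

## Appendix

We abbreviate $\tau=\tau_J$ and $\lambda=\rho^J$.

### A. Proof of Lemma 1

We have $\Theta_t-\mathbf 1\bar\theta_t^\top=B_0\Theta_t+(Nv-\mathbf 1)\bar\theta_t^\top$. By (5), the last term has $\|\cdot\|_{\mathbb E}$-norm at most $\chi(H+\sqrt{2/\mu}\,p_t)$. Since $B_0W^{Jk}=B_k$ and $B_kv=0$, (3) gives
$$B_0\Theta_t=B_{\lfloor t/E\rfloor}(\Theta_0-Nv\bar\theta_0^\top)-\eta\sum_{s<t}B_{k(t,s)}\big(\mathbf G_s-Nv\nabla\mathcal L(\bar\theta_s)^\top\big)-\eta\sum_{s<t}B_{k(t,s)}\Xi_s.$$

Let $c_s=z_s/\sqrt{\kappa L}$. The first term has norm at most $K\lambda^{\lfloor t/E\rfloor}(c_0+\chi H+\chi\sqrt{2/\mu}\,p_0)$. The noises are orthogonal in $L^2$ across steps and clients, so the last term has norm at most $\eta\sigma\sqrt{\nu_J}$.

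For the middle term, compare $\nabla\mathcal L_i(\theta_{i,s})$ successively with $\nabla\mathcal L_i(\bar\theta_s)$, $\nabla\mathcal L(\bar\theta_s)$ and $Nv_i\nabla\mathcal L(\bar\theta_s)$. This gives
$$\|\mathbf G_s-Nv\nabla\mathcal L(\bar\theta_s)^\top\|_{\mathbb E}\le Lc_s+\widehat\Gamma^{1/2}+(\sqrt{2A}+\chi\sqrt{2L})p_s.$$
The coefficient of $p_s$ is at most $2\sqrt{A+\mu}$, because $\chi^2L\le\mu$. Now apply (2), multiply by $\sqrt{\kappa L}$, and use $\sqrt2\kappa\chi\le1/4$. ∎

### B. Proof of Lemma 2

Let $g=\frac1N\sum_i\nabla\mathcal L_i(\theta_{i,t})$. Conditionally on the past, smoothness and $\eta L\le1$ give
$$\begin{aligned}\mathbb E\mathcal L(\bar\theta_{t+1})-\mathcal L(\bar\theta_t)&\le-\eta\langle\nabla\mathcal L(\bar\theta_t),g\rangle+\tfrac{L\eta^2}2\big(\|g\|^2+\sigma^2/N\big)\\&\le-\tfrac\eta2\|\nabla\mathcal L(\bar\theta_t)\|^2+\tfrac\eta2\|g-\nabla\mathcal L(\bar\theta_t)\|^2+\tfrac{L\eta^2\sigma^2}{2N}.\end{aligned}$$
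Apply the PL inequality and $\|g-\nabla\mathcal L(\bar\theta_t)\|^2\le L^2E_{{\rm cons},t}$, and take expectations. ∎

### C. Proof of Theorem 1

Let $q=e^{-\eta\mu/8}$ and $Q=q^{-E}$. Since $\eta\mu E=(1-\lambda)\eta\mu(\tau+1)\le\frac{25}{24}(1-\lambda)$, we have $Q\le1+(1-\lambda)/6$. Thus $Q\le7/6$ and $1-\lambda Q\ge\frac56(1-\lambda)$. Using $t-s\le(k(t,s)+1)E$, we obtain
$$\lambda^{\lfloor t/E\rfloor}\le\tfrac76q^t,\qquad\sum_{s<t}\lambda^{k(t,s)}q^{s-t}\le Q(E-1)+\frac{E\lambda Q^2}{1-\lambda Q}\le2\tau.\tag{7}$$

Set $b_t=3K\sqrt{\Phi_0}\,q^t+2\zeta_0+2\zeta_1$, so that $b_s\le q^{s-t}b_t$ for $s\le t$. We prove $p_t,z_t\le b_t$ by induction. The case $t=0$ is immediate. If the claim holds before time $t$, Lemma 2 gives
$$p_t^2\le(1-\eta\mu/4)b_{t-1}^2\le q^2b_{t-1}^2\le b_t^2.$$
Lemma 1 and (7) then give
$$z_t\le\Big(\tfrac{35}{24}K\sqrt{\Phi_0}\,q^t+\zeta_1\Big)+\tfrac14b_t+6K\gamma_Jb_t\le b_t.$$
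Finally, $\mathbb E\Phi_r\le2b_{rE}^2$ and $(2\zeta_0+2\zeta_1)^2\le64\mathcal B_J$. ∎

### D. Proof of Theorem 2

#### 1) Tools

Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Put $\beta(s)=s\omega(s)$ and $m=64\mu$. In this proof, $C$ depends only on $\omega$. The universal constant $\delta>0$ is small enough for the finitely many bounds on $C\delta$ used below. The constant $C_0$ is fixed in part 6, and $\kappa_0$ is chosen last.

*Scaling.* Replace $\mathcal L_i$ by $a^2\mathcal L_i(\cdot/a)$, and multiply the noise and initial models by $a$. This preserves $L,\mu,A$ and multiplies $\sigma^2,\widehat\Gamma,\Omega_*^2,\Phi_r,P_r$ by $a^2$.

*Spectral embedding.* The projector $\Pi$ onto the $\rho$-eigenspace is a polynomial in $W$, so its diagonal is constant. Hence the unit vectors $u_i=\Pi e_i/\|\Pi e_i\|$ satisfy
$$\sum_iu_i=0,\qquad\sum_nW_{in}u_n=\rho u_i.\tag{8}$$

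*Perturbation test.* Write $\theta=(x,y)$ with $x$ scalar, and let $f_0=\frac m2x^2+\frac\ell2\|y-y^*\|^2$ with $\ell\ge m$. Suppose $|h|\le f_0/2$ and $\|\nabla h\|\le\|\nabla f_0\|/2$. Then $f=f_0-h$ has the same unique minimizer as $f_0$. It is $\mu$-PL, because $\|\nabla f\|^2\ge mf_0/2\ge mf/3$.

**Lemma 3 (Barrier).** *Let $w>0$ and $\ell\ge2^{20}m/\delta$, and set $D=2^{-16}\delta\ell w/m\ge16w$. Let $r_0\ge1$ be an integer with $\eta\ell Er_0\le1$. Suppose $x_0=D$ and*
$$x_{t+1}=(1-\eta m)x_t+\eta\delta\ell\,a_t\,\beta'\big((x_t-D)/w\big),$$
*where $0\le a_t\le w$ and the mean of $a_t$ over each round $r\ge r_0$ is at least $2^{-15}w$. Then $|x_t-D|\le3w$ for all $t$. In particular, $x_t^2\ge D^2/2$.*

*Proof.* While $x_t\in[0,2D]$, a step has length at most $C\delta\eta\ell w\le w/(2Er_0)$. Steps from $x_t\ge D+2w$ go left, so $x_t\le D+3w$.

We show by induction that $x_{rE}\ge D-w/2$, which keeps $x_t\ge D-w$ during round $r$. For $r\le r_0$, this follows from the step bound. Now let $r\ge r_0$. If $x_{rE}\ge D$, the step bound again gives the claim for $r+1$. Otherwise the round stays in $[D-w,D+w]$, where the factor $\beta'$ equals $1$. Its net displacement is then at least $\eta E(2^{-15}\delta\ell w-2mD)=0$. ∎

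The lemma applies equally over a finite number of rounds. We use it with the perturbations
$$h=\delta\ell\,\beta\Big(\frac{x-D}w\Big)\omega\Big(\frac{\|y\|}w\Big)\|y\|^2,\qquad h_i=\delta\ell w\,\beta\Big(\frac{x-D}w\Big)\omega\Big(\frac{\|y\|}w\Big)\langle u_i,y\rangle.$$
Both are supported in $\{|x-D|\le2w,\ \|y\|\le2w\}$. Their values, gradients and Hessians are bounded in norm by $C\delta\ell w^2$, $C\delta\ell w$ and $C\delta\ell$, respectively. These bounds hold in every dimension, because the radial cutoff is constant for $\|y\|\le w$. In parts 2–4, all clients start at $(D,0)$.

#### 2) The noise terms

Assume $\sigma>0$. Set $\ell=L/2$ and $r_0=\lceil1/(\eta EL)\rceil$, so that $1\le\eta ELr_0\le2$. Let $\pi_k=\frac1N\sum_n\lambda_n^{2Jk}$ be the common diagonal entry of $W^{2Jk}$. It is nonincreasing in $k$. Put
$$S=E-1+E\sum_{k=1}^{r_0}\pi_k,\qquad w=2\eta\sigma\sqrt S.$$

Give every client the $L$-smooth loss $f=\frac m2x^2+\frac\ell2\|y\|^2-h$. We have $|h|\le2\delta\ell\|y\|^2$. Since $\nabla h(x,0)=0$, we also have $\|\nabla h\|\le C\delta\ell\|y\|$. Thus the perturbation test applies, and $f\ge mx^2/2$.

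Fix a horizon $r$. Let the noises be independent, each equal to $\sigma$ times a uniformly random signed coordinate vector of the $y$-space. Take this space to have dimension greater than $(NEr)^2$. With probability at least $1/2$, the $NEr$ sampled coordinates are distinct. We work on this event, on which the noise vectors are orthogonal.

We claim that all clients have the same $x_t$ and the same norm $Y_t=\|y_{i,t}\|\le w$. Suppose this holds before time $t$. Then every client's $x$ follows the recursion of Lemma 3 with $a_s=Y_s^2/w$. The gradient step at time $s$ multiplies every $y_i$ by
$$d_s=1-\eta\ell\big(1-2\delta\beta((x_s-D)/w)\big)\in[4^{-\eta L},e^{-\eta L/4}].$$
By orthogonality, every client has
$$Y_t^2=\eta^2\sigma^2\sum_{s<t}\pi_{k(t,s)}\prod_{s<s'<t}d_{s'}^2.$$
If $jr_0<k(t,s)\le(j+1)r_0$, the product has at least $jr_0E$ factors and is at most $e^{-j/2}$. Monotonicity of $\pi_k$ gives $Y_t^2\le\eta^2\sigma^2S\sum_{j\ge0}e^{-j/2}\le w^2$, which proves the claim.

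For $k(t,s)\le r_0$, the product is at least $4^{-6}$, since $\eta LE(r_0+1)\le3$. The mean of $Y_t^2$ over any round with index at least $r_0$ is therefore at least $4^{-6}\eta^2\sigma^2S/2=2^{-15}w^2$. Lemma 3 yields
$$\mathbb E\Phi_r,\ \mathbb EP_r\ge\Phi_0/4,\qquad\Phi_0=mD^2/2\asymp\kappa L\eta^2\sigma^2S.\tag{9}$$

The eigenvalue $1$ contributes at least $1/(N\eta L)$ to $S$. For $n\ge2$ and $z=\lambda_n^{2J}$, the contribution is at least
$$\frac{1-z^{r_0}}N\Big(\frac E{1-z}-1\Big).$$
If $\gamma_J\le C_0$, then $z^{r_0}\le e^{-r_0E/(\tau+1)}\le e^{-1/(C_0+1)}$. By (4), $\Phi_0\ge c\mathcal V_J$.

The construction also applies to $J=0$. There $\pi_k=1$, and $\Phi_0\ge c\kappa\eta\sigma^2$.

#### 3) The heterogeneity term

Assume $\tau>0$ and let $G>0$. Set
$$\ell=\delta\min\{L,1/(\eta\tau)\},\qquad w=2\eta\tau G,\qquad r_0=\lceil1/(1-\lambda)\rceil.$$
Then $\ell w\le2\delta G$ and $\eta\ell Er_0\le2\eta\ell(\tau+1)\le4\delta$. Suppose $\ell\ge2^{20}m/\delta$, and take
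$$\mathcal L_i=\tfrac m2x^2+\tfrac\ell2\|y\|^2-G\langle u_i,y\rangle-h_i.\tag{10}$$
These losses are $L$-smooth. By (8), $\mathcal L=\frac m2x^2+\frac\ell2\|y\|^2$, and $\Gamma\le4G^2$.

Complete the square with $y^*=Gu_i/\ell$. On the support of $h_i$, we have $\|\nabla f_0\|\ge G/2$ and $f_0\ge G^2/(8\ell)$, so the perturbation test applies. Thus each $\mathcal L_i$ is $\mu$-PL with a unique minimizer, and $\Omega_*=G/\ell$.

By induction, the models are $(x_t,Y_tu_i)$ with $0\le Y_t\le w$. Indeed, a local step increases $Y$ by
$$\eta\big(G-\ell Y+\delta\ell w\,\beta((x-D)/w)\big)\in[\eta G/2,\,2\eta G],$$
and aggregation multiplies $Y$ by $\lambda$. With $\Sigma_t=\sum_{s<t}\lambda^{k(t,s)}\le\tau$, it follows that
$$\eta G\Sigma_t/2\le Y_t\le2\eta G\Sigma_t\le w.$$

The mean of $\Sigma_t$ over round $r\ge r_0$ is $(E-1)/2+E\lambda(1-\lambda^r)/(1-\lambda)\ge\tau/2$. So the mean of $Y_t$ is at least $w/8$. Lemma 3, with $a_t=Y_t$, gives
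$$\Phi_r\ge\Phi_0/2,\qquad2\Phi_0=mD^2=2^{-36}\delta^2(\eta\ell\tau)^2G^2/\mu.\tag{11}$$

If $\gamma_J\le C_0$, then $\ell\ge\delta L/C_0$, so the requirement on $\ell$ holds for large $\kappa_0$. Take $G=\widehat\Gamma^{1/2}/2$ for $\mathcal C(A,\widehat\Gamma)$, and $G=\ell\Omega$ for $\mathcal C[\Omega]$. In both cases, $\Phi_0\ge c\kappa L\eta^2\tau^2\widehat\Gamma$. If $\tau\widehat\Gamma=0$, this term needs no proof.

Now choose whichever of the instances in parts 2 and 3 has the larger $\Phi_0$, and scale it down if $\Phi_0>\Delta$. Together with Theorem 1, this proves (a).

#### 4) A trap with a common minimizer and a common start

Let $C_1\ge1$ be a sufficiently large universal constant, and suppose
$$A\ge C_1\mu,\qquad\eta\mu\tau\le1/C_1,\qquad\eta L\tau\sqrt{A/\mu}\ge C_1.\tag{12}$$
Keep the parameters of part 3. For large $C_1$ and $\kappa_0$, we have $\ell\ge2^{20}m/\delta$.

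Consider the quantity $(\eta\ell\tau)^2\min\{A,\ell\}/\mu$. If $\eta L\tau\le1$, it is at least $\delta^3C_1^2$. Otherwise it is at least $\delta^3C_1$. By (11), a large $C_1$ therefore ensures
$$G^2\le\delta mD^2\min\{A,\ell\}.\tag{13}$$
Put $R=G/\ell$. Then $GR\le\delta mD^2$, $R\le D$ and $w\le2\delta R$. In (10), replace $G\langle u_i,y\rangle$ by
$$g_i=G\,\omega\big(4(x-D)/D\big)\,\omega(\|y\|/R)\,\langle u_i,y\rangle.$$

The two new cutoffs equal $1$ near the trajectory and near the support of $h_i$. Hence the trajectory, $\mathcal L$ and (11) are unchanged. Outside $U=\{|x-D|\le D/2,\ \|y\|\le2R\}$, every $\mathcal L_i$ equals the quadratic $\mathcal L$. Differentiation gives
$$|g_i|\le2GR,\qquad|\partial_xg_i|\le CGR/D,\qquad\|\nabla g_i\|\le CG,\qquad\|\nabla^2g_i\|\le C\ell.$$

We check the assumptions.

- *Smoothness.* The Hessians have norm at most $C\ell\le C\delta L\le L$.
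- *Heterogeneity.* On $U$, we have $\mathcal L\ge mD^2/8$, so (13) gives $\Gamma\le CG^2\le2A\mathcal L$. Elsewhere $\Gamma=0$.
- *PL condition.* On $U$, we have $|\mathcal L_i-mx^2/2|\le CGR$, so $mD^2/16\le\mathcal L_i\le2mD^2$. At points of $U$ outside the support of $h_i$, $\partial_x\mathcal L_i\ge mD/2-C\delta mD\ge mD/4$. On that support, $\|\nabla_y\mathcal L_i\|\ge G/2\ge mD/4$, because $mD\le\ell w\le2\delta G$. Hence $\|\nabla\mathcal L_i\|^2\ge m^2D^2/16\ge2\mu\mathcal L_i$ on $U$.

All losses now have the unique minimizer $0$, and Assumption 5 holds with $\widehat\Gamma=0$. The trajectory stays in $U$, so $P_r\ge mD^2/16$.

#### 5) Two traps with identical losses

Let $o=(0,1)\in\mathbb R^2$. Let $T_\varphi$ rotate each point $p$ about $o$ through the angle $\varphi\,\omega(4\|p-o\|)$. This is a smooth diffeomorphism with inverse $T_{-\varphi}$. It is the identity for $\|p-o\|\ge1/2$. Define
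$$\psi_1=\tfrac12\|T_\pi\|^2,\qquad\psi_2=\tfrac12\langle e_1,T_{\pi/2}\rangle^2,\qquad f_j(x,y)=m'\psi_j(x,\|y\|).$$

Each $\psi_j$ differs from $\frac12(x^2+Y^2)$ or $\frac12x^2$ only on a compact disc in $\{Y\ge1/2\}$. The inverse Jacobians of the two diffeomorphisms are bounded. By the chain rule, there is a universal $K_0\ge1$ such that $f_j$ is $K_0m'$-smooth and $(m'/K_0)$-PL, with minimum $0$, in every dimension. The minimizer of $f_1$ is unique. On $\|p-o\|\le1/4$,
$$\psi_1(x,Y)=\tfrac12\big(x^2+(2-Y)^2\big),\qquad\psi_2(x,Y)=\tfrac12(1-Y)^2.$$

Assume $\eta L\tau\ge8K_0$. Start client $i$ at $(0,Y_0u_i)$, and write $\vartheta=(1-\eta m')^E$.

*Common loss $f_1$, when $\eta\mu\tau\le1/K_0$.* Let $z=(1-\lambda)/\lambda$, so that $\tau=E-1+E/z$. Since $\eta LE\le1$, we have $z\le1/4$ and $4\tau/5\le E/z\le\tau$. Choose $m'\in(0,1/\eta)$ with $\vartheta=1-z$. Then $z\le\eta m'E\le2z$, which gives
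$$K_0\mu\le\frac1{\eta\tau}\le m'\le\frac3{\eta\tau}\le\frac L{K_0}.$$
From $Y_0=1$, local training raises $Y$ to $1+z\le5/4$. Aggregation returns it to $\lambda(1+z)=1$.

*Common loss $f_2$.* Take $m'=L/K_0$, which is admissible when $\kappa_0\ge K_0^2$. Define $Y_0$ by $1-Y_0=(1-\lambda)/(1-\lambda\vartheta)$. Since $1-\vartheta\ge\eta m'E/2$,
$$0<1-Y_0\le\frac2{\eta m'(\tau+1)}\le\frac14.$$
Local training keeps $Y$ in $[3/4,1]$, and a full round maps $Y_0$ to $\lambda(1-\vartheta(1-Y_0))=Y_0$.

In both cases $\Gamma\equiv0$, while $\Phi_r=\Phi_0>0$ and $P_r=P_0>0$ for every $r$.

#### 6) Completion

Take $C_0=\max\{2C_1,\,8K_0\sqrt{1+C_1}\}$ and $c_1=1/\max\{C_1,K_0\}$, and require $\kappa_0\ge8K_0/c_1$. Suppose $\gamma_J\ge C_0$.

- If $\eta\mu\tau\le c_1$ and $A\ge C_1\mu$, then (12) holds, and we use part 4.
- If $\eta\mu\tau\le c_1$ and $A<C_1\mu$, then $\eta L\tau\ge8K_0$, and we use $f_1$.
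- If $\eta\mu\tau>c_1$, then again $\eta L\tau\ge8K_0$, and we use $f_2$.

With the choice $\theta_i^*=0$, each instance has $\sigma=\widehat\Gamma=\Omega_*=0$. It therefore remains in the class under arbitrary scaling, so both floors are infinite. This proves (b) and (c). ∎

### E. Proof of Corollary 1

Let $Z$ denote the bracket. Up to constants, the three conditions $\eta LE\le1$, $\gamma_J\le1$ and $\mathcal B_J\le\varepsilon$ together say that $\eta\mu EZ\le1$. Theorem 1 with $\eta=c/(\mu EZ)$ gives the upper bound.

Conversely, if $\mathcal E_r(\Delta)\le\varepsilon\le c\Delta$, Theorem 2 forces $\gamma_J<C_0$ and $\mathcal B_J\le C\varepsilon$. Hence $\eta\mu E\le C/Z$. The common loss $\mu\theta^2/2$ gives $\mathcal E_r(\Delta)\ge(1-\eta\mu)^{2Er}\Delta\ge e^{-4\eta\mu Er}\Delta$. Thus $r\ge cZ\ln(\Delta/\varepsilon)$. ∎

### F. Proof of Theorem 3

Theorem 2 gives $\mathcal F(J)\ge c\mathcal B_J\ge c\mathcal B_{J_{\max}}$ for $1\le J\le J_{\max}$. Theorem 1 then proves (a).

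For (b), smoothness, Young's inequality and (5) give
$$\mathcal L_i(\theta_i)-\mathcal L_i^*\le2(\mathcal L_i(\bar\theta)-\mathcal L_i^*)+L\|\theta_i-\bar\theta\|^2.$$
By (6), $P_r\le2\Phi_r+L\Omega^2$. The heterogeneity term of $\mathcal B_J$ is at most $\gamma_J^2L\Omega^2$. Hence Theorem 1 gives $\mathcal F_P(J_{\max})\le C(\mathcal V_{J_{\max}}+L\Omega^2)$.

We next show that $\mathcal F_P(J)\ge c(\mathcal V_J+L\Omega^2)$ for every $J\ge1$. By Theorem 2(b), we may assume $\gamma_J\le C_0$. Then (9) supplies the term $\mathcal V_J$. For the other term, run the losses $\frac L2\|\theta-\Omega u_i\|^2$ from the origin with exact gradients. The models are $Y_tu_i$, with
$$0\le Y_t\le\eta L\tau\Omega\le C_0\Omega/\sqrt\kappa\le\Omega/2$$
for large $\kappa_0$. Thus $P_r\ge L\Omega^2/8$. Monotonicity of $\mathcal V_J$ completes the comparison with $J_{\max}$.

For $J=0$, applying the argument of Lemma 2 to each client alone gives $\mathcal F_P(0)\le\kappa\eta\sigma^2/2$. The matching lower bound is (9). ∎

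### G. Proof of Theorem 4

Regard $P$ as a function of the model matrix, with the norm $\|\cdot\|_N$. It is $L$-smooth and $\mu$-PL. By uniqueness and (5), $\|\nabla P(X)\|_N\ge\mu\|X-\Theta^*\|_N$.

Put $h=\eta E$, $V=\eta L\sigma^2$ and $b=\|(I-W^J)\Theta^*\|_N$. Let $X_0,\dots,X_E$ be the iterates of round $r$ before aggregation. Set $g_e=\|\nabla P(X_e)\|_{\mathbb E}$ and $\bar g^2=\frac1E\sum_{e<E}g_e^2$.

Any two of these iterates are within $h\bar g+\eta\sigma\sqrt E$ of each other in $\|\cdot\|_{\mathbb E}$, and some index has $g_e\le\bar g$. Since $hL\le1$,
$$g_e^2\le8\bar g^2+2V\qquad(0\le e\le E).\tag{14}$$
Summing the one-step descent inequality gives $\mathbb EP(X_E)\le\mathbb EP_r-\frac h2\bar g^2+\frac h2V$.

The aggregation displacement $U=(W^J-I)X_E$ satisfies $\|U\|_N\le\frac h{48}\|\nabla P(X_E)\|_N+b$. Smoothness and Young's inequality give
$$\mathbb EP_{r+1}\le\mathbb EP(X_E)+\frac h{64}g_E^2+\frac{17}h\|U\|_{\mathbb E}^2\le\mathbb EP(X_E)+\frac h{32}g_E^2+\frac{34b^2}h.$$
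Bound $g_E^2$ by (14). At $e=0$, (14) and the PL inequality give $\bar g^2\ge(\mu\mathbb EP_r-V)/4$. Therefore
$$\mathbb EP_{r+1}\le\Big(1-\frac{h\mu}{16}\Big)\mathbb EP_r+\frac58hV+\frac{34b^2}h.$$
Iterating this inequality proves the theorem. ∎

## References

[1] L. Yin, T. Lv, W. Li, X. Yu, and X. He, "Decentralized federated learning for heterogeneous multi-task semantic communication," arXiv:2608.15256, 2026.

[2] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[3] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

[4] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," arXiv:2210.07863, 2022.

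[5] S. Maralappanavar et al., "Linear convergence of decentralized FedAvg for PL objectives: The interpolation regime," *TMLR*, 2025.

[6] T. Wu, Z. Li, and Y. Sun, "The effectiveness of local updates for decentralized learning under data heterogeneity," arXiv:2403.15654, 2024.

[7] K. Huang, X. Li, and S. Pu, "Distributed stochastic optimization under a general variance condition," arXiv:2301.12677, 2023.

[8] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.

[9] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," *ICML*, 2023.

[10] Y. Bai, Y. Liu, and L. Luo, "On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition," *ICML*, 2024.

[11] W. Ou and X. Wang, "Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives," arXiv:2609.03990, 2026.

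[12] A. Nedić and A. Olshevsky, "Stochastic gradient-push for strongly convex functions on time-varying directed graphs," arXiv:1406.2075, 2014.

[13] S. A. Alghunaim and K. Yuan, "A unified and refined convergence analysis for non-convex decentralized learning," arXiv:2110.09993, 2021.

[14] S. Chen, Q. Zheng, Q. Long, and W. J. Su, "Minimax estimation for personalized federated learning: An alternative between FedAvg and local training?" *JMLR*, 2023.

[15] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, 2016.
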